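# Noisy Matrix Completion Using Regularized Alternating Minimization under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion asks for an estimate of a matrix $M\in\mathbb R^{m\times n}$, $m\le n$, from $s$ noisy entries. In applications, alternating least squares (ALS) is run with a ridge penalty, from a random start, on one unevenly sampled and very noisy data set. Its recovery guarantees assume nearly uniform sampling, incoherence and small noise, and they concern modified algorithms. We prove a guarantee without these assumptions. Let $M$ have rank $k$ and entries in $[-1,1]$. Let the observed positions come from *any* distribution, and let an adversary who sees them add noise of mean square $\nu^2$. Then standard degree-weighted ridge ALS with $O(k/\epsilon)$ columns converges from almost every start, and $O_\epsilon(kn)$ samples give mean squared prediction error at most $\nu^2+\epsilon$. If the ridge parameter of each row is adapted to its norm, ALS attains root mean squared error $\nu+O(\sqrt{kn\log^3 s/s})$. The coefficient of $\nu$ is optimal, and the second term is minimax optimal up to the logarithm. We also show that our condition on the number of columns is sharp up to a constant. Finally, we bound the number of sweeps: polynomially on every pattern when tiny perturbations are allowed, and logarithmically on expanders without them.

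## 1 Introduction

In matrix completion one observes some entries of a matrix $M$ and predicts the others. The standard example is a table of ratings. Such data are sampled very unevenly, they are only roughly of low rank, and the noise is comparable to the signal.

A widely used method fits a product $UV^\top$ by solving for $U$ and $V$ in turn. Its standard form is ALS-WR, due to Zhou et al. [29]. Each row of a factor is obtained by ridge regression, with a penalty proportional to the number of observations in that row. The same observations are used in every sweep.

Gunasekar, Acharya, Gaur and Ghosh [10] gave the first recovery guarantee for alternating minimization under bounded worst case noise. They assume uniform sampling, an incoherent matrix, and noise that is small relative to the least nonzero singular value. Their algorithm is unregularized, starts from a clipped SVD, and draws new samples at each step. They leave open the analysis of regularized ALS and the reduction of their $k^7n\log n$ sample size. Behind these questions is a broader one: does the algorithm used in practice work on data of the kind met in practice?

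We show that it does, provided that the number of columns $r$ and the ridge parameter $\lambda$ satisfy $r\lambda\ge8\sqrt k$. This condition does not involve the dimensions, the sampling pattern, the singular values or the noise. The reason is that weighting the penalty by degrees puts it on the same scale as the curvature of the loss. It can then absorb the error made by randomly projecting a factorization of $M$ to $r$ dimensions, and this rules out bad local minima on every pattern.

Section 1.1 fixes notation and Section 2 discusses earlier work. Section 3 gives the model, the algorithm and the results. The main theorem is proved in Section 4, and Section 5 concludes. Appendix A states the published facts that we use, and Appendix B contains the remaining proofs.

### 1.1 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letter $C$ denotes sufficiently large absolute constants. The map $\operatorname{clip}$ truncates entries to $[-1,1]$.

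There are $s\ge3$ observations, at positions $(i_e,j_e)$, $e\in[s]$. The average over $e$ is written $\mathbb E_s$. The rows of $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are $u_i$ and $v_j$, and $r$ is called the *width*. We abbreviate $u_e=u_{i_e}$, $v_e=v_{j_e}$ and $X_e=X_{i_ej_e}$. Row $i$ is observed $d_i$ times and column $j$ is observed $d'_j$ times. Unobserved rows and columns receive zero factors and take no part in the optimization.

**Definition 1 (Factorization norm).** $\gamma_2(X)$ is the least $\gamma$ for which $X_{ij}=\langle\alpha_i,\beta_j\rangle$ with vectors satisfying $|\alpha_i|^2,|\beta_j|^2\le\gamma$. In learning theory it is called the max-norm.

**Definition 2 (Degree norm).** For $x=(U,V)$, let $\|U\|^2=\sum_e|u_e|^2$, $\|V\|^2=\sum_e|v_e|^2$ and $\|x\|^2=\|U\|^2+\|V\|^2$. Gradients and Hessians refer to this inner product.

**Definition 3 (Expansion).** For $g\in\mathbb R^s$, let $\mathcal S(g)$ be the matrix whose $(i,j)$ entry is $(d_id'_j)^{-1/2}\sum_{e:(i_e,j_e)=(i,j)}g_e$. The largest singular value of $\mathcal S(\mathbf 1)$ is $1$. The second largest is denoted by $\theta$.

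## 2 Related Work

Jain et al. [14] proved recovery for alternating minimization with fresh uniform samples, and [10] extended the argument to the worst case noise of Keshavan et al. [16]. Hardt [11] and Hardt and Wootters [12] improved the dependence on the rank and the condition number. Sun and Luo [28] removed resampling by adding an incoherence penalty. Li et al. [20] allowed deterministic weights with a spectral gap and a random start, using a clipping step. For uniform noiseless sampling, other nonconvex methods now reach nearly optimal [5] and optimal [13] sample sizes. Cheng and Ge [6] showed that nonuniform sampling can create bad local minima in the usual objectives.

For arbitrary sampling distributions, the statistical theory concerns convex estimators. Srebro and Shraibman [25] and Foygel and Srebro [9] analyzed the max-norm, and Foygel et al. [8] analyzed the weighted trace norm. Factored methods with bounded rows were proposed in [18]. Our passage from observed to unobserved entries uses the bounds of [25, 26] as they stand.

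On an arbitrary pattern, Bhojanapalli et al. [4] showed that second-order points of a perturbed factored objective are nearly optimal at width about $\sqrt s$. The closest idea to ours is due to Montanari [23] and Mei et al. [22]. They proved dimension-free bounds for local maxima of a quadratic form on a product of spheres, and Erdogdu et al. [7] applied these bounds to coordinate ascent. We borrow the Gaussian test direction of [22].

Avoidance of saddle points from a random start is studied in [17, 19, 24], under nondegeneracy conditions on the Jacobian of the iteration. These can fail everywhere for ALS on a sparse pattern, so we include an argument that does without them.

## 3 Main Result

Throughout, $M\in[-1,1]^{m\times n}$ is a fixed matrix with $\gamma_2(M)\le\sqrt k$, where $k\ge1$. This holds whenever $M$ has rank at most $k$ (Fact A1).

### 3.1 Noise Model

The triples $(i_e,j_e,z_e)$ are drawn independently from an arbitrary distribution on $[m]\times[n]\times[-1,1]$. Let $\mathcal D$ be the law of the position, and put
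$$L(X)=\mathbb E(X_{ij}-z)^2,\qquad \|X\|_{\mathcal D}^2=\mathbb E X_{ij}^2 .$$
An adversary sees all the triples and chooses $N\in\mathbb R^s$. The algorithm receives the positions and the values $y_e=z_e+N_e$. We write
$$\nu=(\mathbb E_sN_e^2)^{1/2}\le N_{\max}=\max_e|N_e|.$$
We assume $|y_e|\le1$. This loses nothing, since truncating $y_e$ can only reduce $|N_e|$.

In the *worst case model*, $z_e=M_e$. This is the noise model of [10, 16]. More generally, if $\mathbb E[z\mid i,j]=M_{ij}$, then $L(X)-L(M)=\|X-M\|_{\mathcal D}^2$. Unless we say otherwise, no relation between $z$ and $M$ is assumed.

### 3.2 Algorithm

For $0<\lambda\le1/4$, the objective is
$$f(U,V)=\frac12\sum_e\Big[(y_e-\langle u_e,v_e\rangle)^2+\lambda\psi(|u_e|^2)+\lambda\psi(|v_e|^2)\Big].\tag{1}$$
We consider two penalties, each with an associated number $\Gamma$.

- **Weighted ridge (W):** $\psi(t)=t$, and $\Gamma=1/(4\lambda)$.
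- **Adaptive ridge (A):** $\psi(0)=0$ and $\psi'(t)=1+\big(t/(4\sqrt k)\big)^q$ with $q=\lceil\log_2(1/\lambda)\rceil$, and $\Gamma=8\sqrt k$.

**Algorithm 1 (Regularized ALS).**

1. Choose $U^0\in\mathbb R^{m\times r}$.
2. For $t=0,1,\dots$, perform the *sweep*
$$V^{t+1}=\operatorname*{argmin}_Vf(U^t,V),\qquad U^{t+1}=\operatorname*{argmin}_Uf(U,V^{t+1}).$$
3. The estimate given by a pair $(U,V)$ is $\widehat M=\operatorname{clip}(UV^\top)$.

Each minimization splits into ridge regressions:
$$u_i=\Big(\sum_{e:i_e=i}v_ev_e^\top+\lambda d_i\,\psi'(|u_i|^2)\,I\Big)^{-1}\sum_{e:i_e=i}y_ev_e.\tag{2}$$
For (W) these are exactly the updates of ALS-WR. For (A), the ridge parameter solves a monotone scalar equation. The iterates are never clipped or resampled.

### 3.3 Result

**Theorem 1.** *Use either penalty, and let $r\ge8\sqrt k/\lambda$. There is an event $\mathcal E$ of probability at least $1-3e^{-n}$, determined by the triples, on which the following holds for every noise vector $N$. For Lebesgue almost every $U^0$, Algorithm 1 converges, and the estimate given by its limit satisfies*
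$$L(\widehat M)-L(M)\le\nu^2+18\lambda\sqrt k+C\,\Gamma\sqrt{n/s}.\tag{3}$$
*In the worst case model it also satisfies*
$$\|\widehat M-M\|_{\mathcal D}\le\nu+\big(18\lambda\sqrt k\big)^{1/2}+C\,\Gamma\sqrt{\frac{n\log^3s}{s}}.\tag{4}$$

Take $0<\epsilon\le1/4$, $\lambda=\epsilon/\sqrt k$ and $r=\lceil8k/\epsilon\rceil$. The right side of (3) is then at most $\nu^2+C\epsilon$ as soon as $s\ge kn/\epsilon^4$ for (W), or $s\ge kn/\epsilon^2$ for (A). For (A) in the worst case model with $s\ge4kn$, the choice $\epsilon=kn/s$ gives
$$\|\widehat M-M\|_{\mathcal D}\le N_{\max}+C\sqrt{\frac{kn\log^3s}{s}}.\tag{5}$$

**Optimality of (5).** For $N_{\max}\le1$, both matrices $\pm N_{\max}\mathbf 1\mathbf 1^\top$ can produce the data $y=0$. So no estimator improves the coefficient of $N_{\max}$. For the second term, let $k<m$ be an integer, and fill $k$ rows with random signs and the others with zeros. Give each sign probability $1/(2s)$, and put the remaining mass on a zero entry. Each sign is unobserved with probability at least $1/2$. Hence every estimator has expected squared error at least $kn/(4s)$, even without noise.

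**Number of sweeps.** The next two theorems hold for fixed observations, with probabilities taken over the algorithm alone.

*Perturbed ALS* has a parameter $\sigma$. Put $\Lambda=(k/\lambda)^C$, $H=\lceil2\Lambda^2\log(1/\sigma)\rceil$ and $\Delta=\Lambda^{-8}H^{-3}$. After one sweep from any start, it works in epochs. An epoch begins at a pair $\bar x$, adds independent $\mathcal N(0,\sigma^2/d_i)$ noise to the entries of each $u_i$, and runs $H$ sweeps. If the resulting value of $f$ exceeds $f(\bar x)-\Delta$, the algorithm returns $\bar x$. Otherwise the next epoch begins at the new pair.

**Theorem 2 (Every pattern).** *Use either penalty. Let $r\ge8\sqrt k/\lambda$ and $0<\sigma\le(sr)^{-C}$. Perturbed ALS stops within $s(k/\lambda)^C\log^4(1/\sigma)$ sweeps. On $\mathcal E$, its estimate obeys the bounds of Theorem 1 with probability at least $1-\sqrt\sigma$.*

**Theorem 3 (Expanding patterns).** *Use penalty (W). Let $r\ge\lambda^{-2}$, $\theta\le\lambda^4/2$ and $0<\delta<1$. Let $U^0$ have independent $\mathcal N(0,\sigma^2)$ entries, where $0<\sigma\le(\delta/(sr))^{C/\lambda^3}$. Run Algorithm 1 and return $(U^t,V^t)$ for the first $t\ge3\log(1/\sigma)$ at which the next sweep lowers $f$ by at most $\lambda^9s$. Then $t\le3\log(1/\sigma)+\lambda^{-9}+1$. On $\mathcal E$, the estimate obeys the bounds of Theorem 1 with probability at least $1-\delta$.*

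For uniform sampling with $s\ge Cn\log n$, degree concentration and the matrix Bernstein inequality give $\theta\le C\sqrt{n\log n/s}$ with high probability. So for fixed $k$ and $\epsilon$, unmodified ALS-WR needs $O(n\log n)$ samples and $O(\log n)$ sweeps, whatever the noise.

**Width requirement.** The condition on $r\lambda$ cannot be removed, even with unlimited data.

**Theorem 4.** *Let $k\le r$ be powers of two, $0<\lambda\le\sqrt k/(32r)$ and $\lambda\sqrt r<\nu\le1/2$. There is an instance of the worst case model, with $\operatorname{rank}M=k$ and all $|N_e|=\nu$, that has the following property. With probability tending to one as $s\to\infty$, there is a nonempty open set of starts from which every iterate of Algorithm 1 with penalty (W) satisfies*
$$\|\widehat M-M\|_{\mathcal D}^2\ge\nu^2+\frac{\nu}{16}\sqrt{k/r}.$$

For $\nu=1/2$ and $r\lambda\le\sqrt k/600$, this violates (3) when $s$ is large. Thus the threshold on $r\lambda$ has order exactly $\sqrt k$.

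### 3.4 Comparison with Similar Results

Under uniform sampling, $\|\cdot\|_{\mathcal D}$ is the error measure of [10]. For a $\mu$-incoherent matrix with condition number $\kappa$ and least nonzero singular value $\sigma_k$, that paper proves the bound $\epsilon+40\mu\kappa^2k^{1.5}N_{\max}$. It assumes $N_{\max}=O(\sigma_k/(\kappa nk))$ and a sample size proportional to $k^7n\log n$. In Theorem 1 the coefficient of the noise is $1$, the noise level is unrestricted, and the sample size is linear in $k$. Neither $\mu$ nor $\kappa$ appears, and the sampling distribution is arbitrary. We know of no earlier recovery guarantee for alternating minimization under arbitrary sampling.

The rates for (A) are those that [9, 25, 26] give for the convex max-norm estimator. What is new is that ALS attains them, at a width that for fixed accuracy does not grow with the matrix.

Our errors are measured against the bound on the entries of $M$, and the sample size is polynomial in $1/\epsilon$. The lower bound above shows that polynomial dependence is unavoidable under arbitrary sampling. For uniform sampling of an incoherent matrix with negligible noise, the results of [5, 10, 13] reach high accuracy with fewer samples.

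## 4 Proof of Theorem 1

Section 4.1 shows that almost every start leads to a second-order critical point. Section 4.2 shows that the residual at such a point has little correlation with $M-UV^\top$. Section 4.3 turns this into a prediction bound. The first two steps hold for every pattern and every $y\in[-1,1]^s$.

We write $x_t=(U^t,V^t)$, $X=UV^\top$, $R_e=y_e-X_e$ and $\gamma=\sqrt k$.

### 4.1 Initialization and Convergence

**Lemma 1.** *The result of a sweep is a real-analytic function of its starting point. A sweep from $x$ to $x'$ lowers $f$ by at least $\frac\lambda2\|x'-x\|^2$. Every updated row has squared norm at most $\Gamma$, and $f(x')\le s$.*

**Lemma 2.** *Let $G:\mathbb R^d\to\mathbb R^d$ be real-analytic. Call a fixed point unstable if $DG$ has an eigenvalue of modulus greater than one there. The points whose orbits converge to an unstable fixed point form a null set.*

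The proofs are in Appendices B.1 and B.2.

At any point, write the Hessian in blocks corresponding to $U$ and $V$:
$$\nabla^2f=\begin{pmatrix}P&J\\J^*&Q\end{pmatrix},\qquad S=P^{-1/2}JQ^{-1/2}.$$
Here $P,Q\succeq\lambda I$. With $\alpha=P^{1/2}a$ and $\beta=Q^{1/2}b$, its quadratic form in the direction $(a,b)$ is
$$\|\alpha\|^2+\|\beta\|^2+2\langle\alpha,S\beta\rangle\ \ge\ (1-\|S\|_2)\big(\|\alpha\|^2+\|\beta\|^2\big).\tag{6}$$

**Theorem 5 (Almost every start is good).** *For almost every $U^0$, the sequence $x_t$ converges to a point at which $\nabla f=0$ and $\nabla^2f\succeq0$.*

*Proof.* By Lemma 1 the iterates are bounded. Since $\nabla_Uf(x_{t+1})=0$ and $\nabla_Vf(U^t,V^{t+1})=0$, the norm of $\nabla f(x_{t+1})$ is at most a fixed multiple of $\|x_{t+1}-x_t\|$. The function $f$ is a polynomial, so Lemma 1 and Fact A4 show that $x_t$ converges to a critical point $(U^*,V^*)$.

Then $U^*$ is a fixed point of $G:U^t\mapsto U^{t+1}$. Implicit differentiation gives $DG(U^*)=P^{-1}JQ^{-1}J^*$, which is similar to $SS^*$. If the Hessian has a negative eigenvalue, then $\|S\|_2>1$ by (6), and $U^*$ is unstable. By Lemma 2 this happens only for a null set of starts. □

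### 4.2 Residuals at Second-Order Points

We allow approximate criticality, since Theorem 2 needs it.

**Theorem 6 (Every second-order point is good).** *Let $r\ge8\gamma/\lambda$. If $\|\nabla f(x)\|\le\lambda\sqrt s$ and $\nabla^2f(x)\succeq-\lambda I$, then every matrix $M$ with $\gamma_2(M)\le\gamma$ satisfies*
$$\mathbb E_s\,R_e(M_e-X_e)\le9\lambda\gamma.\tag{7}$$

*Proof.* For a function $g(t)$, abbreviate $\mathbb E_s[g(|u_e|^2)+g(|v_e|^2)]$ by $\{g(t)\}$. The second derivative of $f/s$ in a direction with rows $a_i,b_j$ is
$$\begin{aligned}\mathbb E_s\Big[&(\langle a_e,v_e\rangle+\langle u_e,b_e\rangle)^2-2R_e\langle a_e,b_e\rangle\\&+\lambda\psi'(|u_e|^2)|a_e|^2+2\lambda\psi''(|u_e|^2)\langle u_e,a_e\rangle^2\\&+\lambda\psi'(|v_e|^2)|b_e|^2+2\lambda\psi''(|v_e|^2)\langle v_e,b_e\rangle^2\Big].\end{aligned}$$

Write $M_{ij}=\langle\alpha_i,\beta_j\rangle$ with $|\alpha_i|^2,|\beta_j|^2\le\gamma$. Let $W$ be a matrix with $r$ rows and independent $\mathcal N(0,1/r)$ entries, and take $a_i=W\alpha_i$ and $b_j=W\beta_j$. For every vector $w$,
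$$\mathbb E_W\langle a_i,b_j\rangle=M_{ij},\qquad\mathbb E_W|a_i|^2\le\gamma,\qquad\mathbb E_W\langle a_i,w\rangle^2\le\gamma|w|^2/r,$$
and likewise for $b_j$. Averaging the Hessian assumption over $W$ therefore gives
$$-2\lambda\gamma\le\frac{2\gamma}r\{t\}-2\,\mathbb E_sR_eM_e+\lambda\gamma\Big\{\psi'(t)+\frac2rt\psi''(t)\Big\}.$$
We have $2\gamma/r\le\lambda/4$. For (W), $\psi''=0$. For (A), $t\psi''\le q\psi'$ and $2q\le r$. In both cases,
$$2\,\mathbb E_sR_eM_e\le2\lambda\gamma+\lambda\{t/4+2\gamma\psi'(t)\}.\tag{8}$$

Next, the derivative of $f/s$ in the direction $x$ itself is
$$-2\,\mathbb E_sR_eX_e+\lambda\{t\psi'(t)\}\le\frac{\lambda\|x\|}{\sqrt s}=\lambda\{t\}^{1/2}\le\lambda+\lambda\{t/4\}.\tag{9}$$
Add (8) and (9), and use $\psi'\ge1$ and $\gamma\ge1$:
$$2\,\mathbb E_sR_e(M_e-X_e)\le3\lambda\gamma+\lambda\{\psi'(t)(2\gamma-t/2)\}.$$
The function in braces is nonpositive for $t\ge4\gamma$. For $t\le4\gamma$ it is at most $4\gamma$, because $\psi'\le2$ there. So the right side is at most $11\lambda\gamma$, which implies (7). □

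### 4.3 From Residuals to Prediction Error

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-3e^{-n}$, determined by the triples, on which the following holds for every $N$. If $\gamma_2(X)\le\Gamma$ and (7) holds, then $\widehat M=\operatorname{clip}(X)$ satisfies (3), and in the worst case model also (4).*

*Proof.* Let $L_s(X)=\mathbb E_s(X_e-z_e)^2$. For each observation,
$$\begin{aligned}(z_e-X_e)^2-(z_e-M_e)^2&=2R_e(M_e-X_e)-2N_e(M_e-X_e)-(M_e-X_e)^2\\&\le2R_e(M_e-X_e)+N_e^2.\end{aligned}$$
Since $|z_e|\le1$, clipping does not increase $L_s$. Hence
$$L_s(\widehat M)\le L_s(M)+\nu^2+18\lambda\gamma.\tag{10}$$

Let $\mathcal E$ be the event on which Facts A2 and A3 hold and $L_s(M)\le L(M)+C\sqrt{n/s}$. The last inequality fails with probability at most $e^{-n}$, by Hoeffding's inequality. None of these three conditions involves $N$.

Now (10) and Fact A2 give (3). In the worst case model, $L_s(M)=0$ and $L(\widehat M)=\|\widehat M-M\|_{\mathcal D}^2$, so (10) and Fact A3 give (4). □

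**Proof of Theorem 1.** By Theorem 5, for almost every start the limit satisfies the hypotheses of Theorem 6, and hence (7). By Lemma 1 it has $\gamma_2(X)\le\Gamma$. Lemma 3 completes the proof. □

## 5 Conclusion

Regularized ALS of width $O(k/\epsilon)$ learns bounded rank-$k$ matrices under every sampling distribution and every noise, from a number of samples linear in $kn$. With an adaptive ridge parameter, it is minimax optimal in the worst case model up to logarithms. For ALS-WR, the condition that $r\lambda$ be at least of order $\sqrt k$ is both sufficient and necessary for our guarantee.

Two questions remain. We have no bound on the number of sweeps of unperturbed ALS on a general pattern. We also have not determined the best dependence on $\epsilon$ for penalty (W), and the exponents in Theorems 2 and 3 are not optimized.

## Appendix A

Let $\mathcal H=\{\operatorname{clip}(X):\gamma_2(X)\le\Gamma\}$, where $\Gamma\ge1$. By Grothendieck's inequality, the unit ball of $\gamma_2$ lies in twice the convex hull of the rank-one sign matrices, of which there are at most $2^{m+n}$. Hence, on any $s$ positions, $\mathcal H$ has Rademacher complexity at most $C\Gamma\sqrt{n/s}$, by [25] and the contraction principle. Facts A2 and A3 are the cited theorems applied to this class and the squared loss.

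- **A1** ([21]). $\gamma_2(M)\le\sqrt{\operatorname{rank}M}\,\max_{ij}|M_{ij}|$.
- **A2** ([3]). With probability at least $1-e^{-n}$, all $X\in\mathcal H$ satisfy $L(X)\le L_s(X)+C\Gamma\sqrt{n/s}$.
- **A3** ([26, Theorem 1]). With probability at least $1-e^{-n}$, all $X\in\mathcal H$ satisfy $\sqrt{L(X)}\le\sqrt{L_s(X)}+C\Gamma\sqrt{n\log^3s/s}$.
- **A4** ([1, Theorem 2.9]). Let $f$ be a polynomial and $x_t$ a bounded sequence. Suppose that $f(x_t)-f(x_{t+1})\ge a\|x_{t+1}-x_t\|^2$ and $\|\nabla f(x_{t+1})\|\le b\|x_{t+1}-x_t\|$ for fixed $a,b>0$. Then $x_t$ converges to a critical point.
- **A5** (Center-stable manifold theorem of Hirsch, Pugh and Shub; see [24, Theorem 5]). An unstable fixed point of a $C^1$ map, invertible or not, has an open neighborhood $B$ such that the points whose entire forward orbit lies in $B$ form a null set.

## Appendix B

### B.1 Proof of Lemma 1

Since $\psi'\ge1$ and $\psi''\ge0$, the polynomial $f$ is $\lambda$-strongly convex in each factor. This gives the stated decrease. Analyticity follows from the analytic implicit function theorem.

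An updated row satisfies $\lambda d_i\psi'(t)u_i=\sum_{e:i_e=i}R_ev_e$, where $t=|u_i|^2$. Take the inner product with $u_i$ and use $(y_e-X_e)X_e\le1/4$. This yields $\lambda t\psi'(t)\le1/4$. For (W), that is the bound $t\le\Gamma$. For (A), it forces $t\le8\gamma$, because $\psi'(8\gamma)\ge1/\lambda$. Columns are treated in the same way.

Finally, $\psi(t)\le t\psi'(t)$, so $f(U',V')\le f(0,V')\le s/2+s/8$. □

### B.2 Proof of Lemma 2

Countably many of the neighborhoods in Fact A5 cover the unstable fixed points. Fix one of them, $B$, and let $\mathcal Z$ be the null set of points whose forward orbit lies in $B$. It suffices to show, for all large $\tau$, that
$$A=\{x:G^t(x)\in B\text{ for all }t\ge\tau\}$$
is null.

The maximal rank of $DG^t$ is nonincreasing in $t$, so it eventually equals a constant $\ell$. If $\ell=0$, there is no unstable fixed point. Otherwise take $\tau$ in this eventual range and put $\Phi=G^\tau$. By analyticity, $D(\Phi\circ\Phi)$ has rank $\ell$ almost everywhere.

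Suppose that $A$ is not null. Choose $x_0\in A$ at which this rank is $\ell$, and such that every neighborhood of $x_0$ meets $A$ in positive measure. By the chain rule, $D\Phi$ has its maximal rank $\ell$ at $\Phi(x_0)$, and hence nearby.

By the constant rank theorem, $\Phi(x_0)$ has a neighborhood $O$ that is a box in suitable coordinates, and on which $\Phi$ depends only on the first $\ell$ coordinates. Denote these by $\pi:O\to\mathbb R^\ell$. Shrink the box so that $G^t(O)\subset B$ for $0\le t<\tau$.

Near $x_0$, the map $\Phi\circ\Phi$ factors through $\pi\circ\Phi$. So $\pi\circ\Phi$ is a submersion on a neighborhood $O'$ of $x_0$. Preimages of null sets under submersions are null. Therefore $\mathcal T=\pi(\Phi(A\cap O'))$ is not null in $\mathbb R^\ell$.

If $w\in O$ and $\pi(w)\in\mathcal T$, then $\Phi(w)=\Phi(\Phi(x))$ for some $x\in A$. The whole orbit of $w$ then lies in $B$. Thus $\mathcal Z$ contains every fiber of the box over $\mathcal T$, which contradicts Fubini's theorem. □

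### B.3 Proof of Theorem 2

We adapt the localization and coupling method of Jin et al. [15].

On the set $|u|,|v|\le\sqrt\Gamma+1$, the second and third derivatives of a summand of (1) are bounded, as multilinear forms, by $\Lambda=(k/\lambda)^C\ge\max\{100,1/\lambda\}$. For (A) this uses $(\sqrt\Gamma+1)^2\le16\gamma$ and $4^q\le4/\lambda^2$.

Let an epoch begin at $\bar x=(\bar U,\bar V)$. By Lemma 1, on the unit ball about $\bar x$ the Hessian of $f$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz. Put $\rho=1/(\Lambda^3H)$, so that $\Delta=\rho^2/(\Lambda^2H)$. Call a perturbation $\xi$ *stalling* if $\|\xi\|^2\le\Delta/\Lambda$ and it causes the algorithm to stop in this epoch.

*Localization.* Let $\xi$ be stalling, and index the sweeps of the epoch from $x_0=(\bar U+\xi,\bar V)$. Since $\nabla_Uf(\bar x)=0$, we have $f(x_0)\le f(\bar x)+\Delta/2$. Lemma 1 gives $\sum_{t<H}\|x_{t+1}-x_t\|^2\le3\Delta/\lambda$. Therefore
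$$\|x_t-\bar x\|\le\sqrt{\Delta/\Lambda}+\sqrt{3H\Delta/\lambda}\le\rho/2\qquad(t\le H).$$
The intermediate pairs $(U^t,V^{t+1})$ lie within $\rho$ of $\bar x$. As $\nabla_Vf(U^0,V^1)=0$, it follows that $\|\nabla f(\bar x)\|\le\Lambda\rho\le\lambda$.

*Coupling.* Suppose that $\nabla^2f(\bar x)$ has an eigenvalue below $-\lambda$. Form $P,Q,S$ at $\bar x$. By (6),
$$\varsigma:=\|S\|_2\ge1+\lambda/\Lambda\ge1+\Lambda^{-2}.$$
Let $w$ be such that $P^{1/2}w$ is a top eigenvector of $SS^*$.

Take two stalling perturbations whose difference is parallel to $w$. Let $\delta U^t,\delta V^t$ be the differences of their iterates, and put $\alpha_t=P^{1/2}\delta U^t$ and $\beta_t=Q^{1/2}\delta V^t$. Subtracting the optimality conditions of the two runs gives, with $\zeta=\Lambda\rho/\lambda\le1/(100H)$,
$$\|\beta_{t+1}+S^*\alpha_t\|\le\zeta(\|\alpha_t\|+\|\beta_{t+1}\|),\qquad\|\alpha_{t+1}+S\beta_{t+1}\|\le\zeta(\|\alpha_{t+1}\|+\|\beta_{t+1}\|).$$
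These imply $\|\beta_{t+1}\|\le2\varsigma\|\alpha_t\|$ and $\|\alpha_{t+1}\|\le2\varsigma\|\beta_{t+1}\|$, and then
$$\|\alpha_{t+1}-SS^*\alpha_t\|\le9\zeta\varsigma^2\|\alpha_t\|.$$
The operator $\varsigma^{-2}SS^*$ has norm one and fixes $\alpha_0$. Induction gives
$$\|\varsigma^{-2H}\alpha_H-\alpha_0\|\le\big((1+9\zeta)^H-1\big)\|\alpha_0\|\le\|\alpha_0\|/2.$$
Since $\|\delta U^H\|\le\rho$, we obtain
$$\|\delta U^0\|\le2\sqrt{\Lambda/\lambda}\,\rho\,\varsigma^{-2H}\le e^{-H/\Lambda^2}\le\sigma^2.$$
So the stalling perturbations on any line parallel to $w$ form a set of diameter at most $\sigma^2$. In the degree norm, $\xi$ is an isotropic Gaussian of scale $\sigma$. It is therefore stalling with probability at most $\sigma$.

*Conclusion.* As $0\le f(\bar x)\le s$, there are at most $2s/\Delta$ epochs. This gives the bound on the number of sweeps. In each epoch, Markov's inequality shows that $\|\xi\|^2>\Delta/\Lambda$ with probability at most $\sigma^2sr\Lambda/\Delta$. Hence the returned pair violates the hypotheses of Theorem 6 with probability at most
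$$\frac{2s}\Delta\Big(\sigma+\frac{\sigma^2sr\Lambda}\Delta\Big)\le\sqrt\sigma.$$
The last step uses $k/\lambda\le r^2$ and $\sigma\le(sr)^{-C}$. Theorem 6 and Lemmata 1 and 3 finish the proof. □

### B.4 Proof of Theorem 3

The bound on $t$ follows from $0\le f\le s$. By Lemmata 1 and 3, it remains to prove (7). We view ALS as a perturbed subspace iteration, as in [11], and use the small start as a spectral method, as in [27].

*Step 1: an exact recursion.* Let $\pi_i=d_i/s$ and $\pi'_j=d'_j/s$. By Definition 3, all vector-valued functions $g,g'$ satisfy
$$\big|\mathbb E_s\langle g_{i_e},g'_{j_e}\rangle-\langle\mathbb E_\pi g,\mathbb E_{\pi'}g'\rangle\big|\le\theta\big(\mathbb E_\pi|g|^2\;\mathbb E_{\pi'}|g'|^2\big)^{1/2}.\tag{11}$$
Put $\widetilde U=\operatorname{diag}(\sqrt\pi)U$ and $\widetilde V=\operatorname{diag}(\sqrt{\pi'})V$. For unit vectors $a,b$, apply (11) to $g_i=a_iu_i/\sqrt{\pi_i}$ and $g'_j=b_jv_j/\sqrt{\pi'_j}$. This gives
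$$\|\widetilde U\widetilde V^\top-\mathcal S((X_e)_e)\|_2\le\theta\max_i|u_i|\max_j|v_j|.\tag{12}$$

List $\widetilde U^0,\widetilde V^1,\widetilde U^1,\dots$ as $Z_0,Z_1,Z_2,\dots$. Let $Y=\mathcal S(y)$, so that $\|Y\|_2\le1$. Let $Y_h=Y$ for odd $h$ and $Y_h=Y^\top$ for even $h$. For the pair $(Z_h,Z_{h+1})$, let $E_h$ be the matrix in (12) and let $\mathcal R_h=\mathcal S(R)$, both transposed when $h$ is even.

Then $\mathcal R_h=Y_h+E_h-Z_{h+1}Z_h^\top$, and the normal equations read $\mathcal R_hZ_h=\lambda Z_{h+1}$. Hence
$$Z_{h+1}(Z_h^\top Z_h+\lambda I)=(Y_h+E_h)Z_h,\qquad\mathcal R_h=\lambda(Y_h+E_h)(Z_hZ_h^\top+\lambda I)^{-1}.\tag{13}$$
By Lemma 1, $\|Z_h\|_F\le1/(2\sqrt\lambda)$ and $\|E_h\|_2\le\lambda^3/8$ for $h\ge1$. On the event of Step 3 these bounds also hold for $h=0$, since $\sigma$ is small.

*Step 2: a gap in the spectrum.* We use the tensoring device of [2]. Suppose that $Y$ has $p_0$ singular values of size at least $2\lambda$. Form the matrices of the corresponding left and right singular vectors, and divide their rows by $\sqrt{\pi_i}$ and $\sqrt{\pi'_j}$. The resulting rows $a_i,b_j$ satisfy $\mathbb E_\pi aa^\top=\mathbb E_{\pi'}bb^\top=I$. With the convention $0/0=0$,
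$$(2\lambda p_0)^2\le\big(\mathbb E_s|\langle a_e,b_e\rangle|\big)^2\le p_0\,\mathbb E_s\frac{\langle a_e,b_e\rangle^2}{|a_e||b_e|}\le p_0(1+\theta p_0).$$
The middle step is Cauchy–Schwarz. The last step applies (11) to $a\otimes a/|a|$ and $b\otimes b/|b|$. Its main term is at most
$$\tfrac12\,\mathbb E_{\pi\otimes\pi'}\big[\langle a,b\rangle^2(|a|^{-2}+|b|^{-2})\big]\le1.$$

Thus $p_0\le1/(3\lambda^2)$, and some interval $(\mu,\mu+\lambda^3)\subset[2\lambda,3\lambda]$ contains no singular value. Let $p\le r$ singular values lie above it. If $p=0$, then (13) gives $\|\mathcal R_h\|_2\le4\lambda$, and we go directly to Step 5. Otherwise, on either side, write $x=x_++x_-$, where $x_+$ is the projection on the top $p$ singular vectors.

*Step 3: the top directions are captured.* Let $\mathcal W_0$ be the span of the first $p$ columns of $Z_0$, and let $\mathcal W_{h+1}=(Y_h+E_h)\mathcal W_h$. Let $\omega_h$ be the least number such that every $x\in\mathcal W_h$ equals $Z_hw$ for some $w$ with $|w|\le\omega_h|x_+|$.

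We have $\pi_i\ge1/s$. Also, a standard Gaussian $p\times p$ matrix has least singular value below $\eta/\sqrt p$ with probability at most $C\eta$. Put $\Lambda_0=(sr/\delta)^C$. With probability at least $1-\delta$, therefore,
$$\|U^0\|_F\le\sigma\Lambda_0,\qquad\omega_0\le\Lambda_0/\sigma,\qquad|x_-|\le\Lambda_0|x_+|\ \text{ on }\mathcal W_0.$$

Let $\kappa_h=\max\{1,\Lambda_0(1-\lambda^2/6)^h\}$ and $h_0=\lceil6\lambda^{-2}\log\Lambda_0\rceil$. We claim that $\kappa_h\|E_h\|_2\le\lambda^3/8$ for all $h$. For $h\ge h_0$ this holds because $\kappa_h=1$. For $h<h_0$, (13) gives $\|Z_h\|_F\le(2/\lambda)^h\sigma\Lambda_0$, while (12) gives $\|E_h\|_2\le s\|Z_h\|_F\|Z_{h+1}\|_F$. The claim then follows from the choice of $\sigma$.

Suppose that $|x_-|\le\kappa_h|x_+|$, and let $x'=(Y_h+E_h)x$. By the claim,
$$|x'_+|\ge(\mu+3\lambda^3/4)|x_+|\ge2\lambda|x_+|,\qquad|x'_-|\le\kappa_h(\mu+\lambda^3/4)|x_+|\le\kappa_{h+1}|x'_+|.$$
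By induction, $\mathcal W_h$ has dimension $p$ and satisfies $|x_-|\le\kappa_h|x_+|$.

If $x=Z_hw$, then (13) shows that $x'=Z_{h+1}(Z_h^\top x+\lambda w)$. Hence
$$\omega_{h+1}\le\omega_h/2+\kappa_h/(2\lambda^{3/2}).$$
The choice of $\sigma$ gives $h_0\le\log(1/\sigma)$ and $\omega_{h_0}\le\sigma^{-2}$. So for $h\ge4\log(1/\sigma)$ we have $\kappa_h=1$ and $\omega_h\le1+\lambda^{-3/2}\le\lambda^{-2}$.

*Step 4: the residual is small in spectral norm.* Let $h=2t-1$, where $t$ is the stopping index. The matrix $\mathcal G=\lambda Z_h-\mathcal R_h^\top Z_{h+1}$ has $\|\mathcal G\|_F=\|\nabla_Vf(x_t)\|/\sqrt s$. The Hessian in $V$ is at most $1/(4\lambda)+\lambda\le1/(2\lambda)$. The next sweep therefore lowers $f$ by at least $\lambda s\|\mathcal G\|_F^2$, and so $\|\mathcal G\|_F\le\lambda^4$.

Split a unit vector as $x=x_1+x_2$, where $x_1$ is its projection on the left singular vectors of $Z_h$ with singular value above $\lambda^3$. Then $x_1=Z_hw_1$ with $|w_1|\le\lambda^{-3}$, and $\mathcal R_hx_1=\lambda Z_{h+1}w_1$. Thus
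$$|\mathcal R_hx_1|^2=\lambda\langle x_1,\mathcal R_h^\top Z_{h+1}w_1\rangle=\lambda\langle x_1,\lambda x_1-\mathcal Gw_1\rangle\le2\lambda^2.$$

Next let $\tilde x=\lambda(Z_hZ_h^\top+\lambda I)^{-1}x_2$. Then $|\tilde x|\le1$ and $|Z_h^\top\tilde x|\le\lambda^3$. Given a unit vector $b$, choose $b'\in\mathcal W_{h-1}$ with $b'_+=b_+$. Both $|b'|$ and $|b-b'|$ are at most $\sqrt2$. By Step 3, $(Y_{h-1}+E_{h-1})b'=Z_hw$ with $|w|\le2\lambda^{-2}$. Since $Y_h^\top=Y_{h-1}$, equation (13) gives
$$\begin{aligned}\langle b,\mathcal R_hx_2\rangle&=\big\langle Z_hw+Y_{h-1}(b-b')-E_{h-1}b'+E_h^\top b,\ \tilde x\big\rangle\\&\le2\lambda+3\sqrt2\,\lambda+\lambda^3\le7\lambda.\end{aligned}$$
Hence $\|\mathcal R_h\|_2\le9\lambda$.

*Step 5.* The matrix $\operatorname{diag}(\sqrt\pi)M\operatorname{diag}(\sqrt{\pi'})$ has nuclear norm at most $\gamma$. Its inner product with $\mathcal S(R)$ is $\mathbb E_sR_eM_e$, which is therefore at most $9\lambda\gamma$. The normal equations give $\mathbb E_sR_eX_e=\lambda\,\mathbb E_s|u_e|^2\ge0$. This proves (7). □

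### B.5 Proof of Theorem 4

*The instance.* Let $I=[r]\times[k]\times\{\pm1\}$ carry the uniform probability measure. Let $W_r,W_k$ be symmetric Hadamard matrices of orders $r$ and $k$. Define sign matrices $N_0$ and $K$ on $I\times I$ whose entries at $((a,b,c),(a',b',c'))$ are $(W_r)_{aa'}$ and $cc'(W_k)_{bb'}$, respectively. As operators on $L^2(I)$, they have orthogonal ranges. The first has $r$ nonzero singular values, all equal to $r^{-1/2}$. The second has $k$, all equal to $k^{-1/2}$.

Index rows and columns by $\{0,1\}\times I$. Let $M=K/2$ on block $(1,1)$ and $M=0$ elsewhere. Let the noise be $\nu N_0$ on all four blocks. Give block $(1,1)$ probability $\beta=\frac\nu2\sqrt{k/r}$ and each other block probability $(1-\beta)/3$, uniformly within blocks. Let $F$ be the expectation of $f/s$. It is a convex combination of four block objectives.

*A local minimum.* Put $\varsigma=\nu/\sqrt r>\lambda$, and write $\nu N_0=\varsigma\Phi\Psi^*$ with isometries $\Phi,\Psi:\mathbb R^r\to L^2(I)$. Let $x^*$ have $U=\sqrt{\varsigma-\lambda}\,\Phi$ on both row groups and $V=\sqrt{\varsigma-\lambda}\,\Psi$ on both column groups. The residual on each block is $\lambda\Phi\Psi^*+M$. Since $K\Phi=K\Psi=0$, the point $x^*$ is critical for each block objective.

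On one block, write a direction as $(\Phi A+A_\perp,\ \Psi B+B_\perp)$, where $\Phi^*A_\perp=\Psi^*B_\perp=0$. In Hilbert–Schmidt norms, the second derivative of the block objective is
$$(\varsigma-\lambda)\|A+B^\top\|_F^2+\lambda\|A-B\|_F^2+\varsigma\big(\|A_\perp\|_F^2+\|B_\perp\|_F^2\big).$$
On block $(1,1)$ there is the additional term
$$-\langle K,A_\perp B_\perp^*\rangle\ge-\frac{\|A_\perp\|_F^2+\|B_\perp\|_F^2}{2\sqrt k}.$$

Each row group and each column group has probability at least $1/3$, and $\beta/(2\sqrt k)=\varsigma/4<\varsigma/3$. So $\nabla^2F(x^*)\succeq0$. A direction lies in the kernel exactly when all perpendicular parts vanish and all the matrices $A,B$ equal one antisymmetric matrix. This kernel is the tangent space of the compact orbit
$$\mathcal O=\{(UO,VO):O^\top O=I\},$$
on which $F$ is constant. By Taylor expansion in the normal directions, $F>F(x^*)$ at all points near $\mathcal O$ but outside it.

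By orthogonality of $N_0$ and $K$, the squared error on $\mathcal O$ is
$$(\nu-\lambda\sqrt r)^2+\beta/4>\nu^2-2\nu\lambda\sqrt r+\frac\nu8\sqrt{k/r}\ge\nu^2+\frac\nu{16}\sqrt{k/r}.\tag{14}$$

*Finite samples.* Choose a compact neighborhood $T$ of $\mathcal O$ on which the error exceeds the right side of (14), and on which $F>F(x^*)$ off $\mathcal O$. A sweep is jointly continuous in its starting point and the empirical distribution. For the distribution $\mathcal D$, it fixes every point of $\mathcal O$. So there is an open set $T'$ with $\mathcal O\subset T'\subset T$ that sweeps map into $T$ whenever the empirical distribution is close to $\mathcal D$.

On $T\setminus T'$ we have $F\ge F(x^*)+c$ for some $c>0$. With probability tending to one, the empirical distribution is as close to $\mathcal D$ as required, and $|f/s-F|<c/3$ on $T$. The open set
$$\{x\in T':f(x)/s<F(x^*)+c/2\}$$
then contains $\mathcal O$. It is mapped into itself, because sweeps do not increase $f$. Its projection on the first factor is the required set of starts. □
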